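# The Complexity of Lagrangian Dual Methods for Multi-Block Convex Optimization at Almost Every Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we decide whether multi-block convex problems with a generic right-hand side can be solved superlinearly through the ordinary Lagrangian. Equivalently, we ask whether a random linear perturbation makes black-box convex minimization easier. In general it does not. We construct a random problem with $d$ constraints on which, for almost every right-hand side, every algorithm needs $\Omega(d\log(1/\varepsilon))$ oracle calls for all small accuracies $\varepsilon$. The bound holds for every local oracle, including those that return higher derivatives, and it matches the center-of-gravity method. We then show that there is only one obstruction, measured by an integer that we call the defect of the value function. A single parameter-free method that uses values and subgradients converges superlinearly at almost every right-hand side of defect zero, without partial smoothness, semialgebraicity or knowledge of the optimal value. Every positive defect up to $d/2$ can force linear convergence. Augmenting the Lagrangian removes the defect, so the augmentation changes the generic complexity by an unbounded factor.

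## 1. Introduction

We study how quickly one can compute the multipliers of the linearly constrained multi-block convex problem

$$
\min_{x_1,\dots,x_n}\ \sum_{i=1}^n h_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^{n-1}\mathcal A_ix_i+x_n=b \tag{1.1}
$$

when the right-hand side $b\in\mathbb R^d$ is typical. Each $h_i$ is a proper closed convex function on a Euclidean space, each $\mathcal A_i$ is linear, and we put $\mathcal A_n=I$. Let $p(b)$ denote the optimal value. The Lagrangian dual is

$$
\min_{y\in\mathbb R^d}\ f_b(y):=f(y)-\langle b,y\rangle,\qquad f(y):=\sum_{i=1}^n h_i^*(\mathcal A_i^*y). \tag{1.2}
$$

Minimizing the ordinary Lagrangian at $y$, block by block, yields $f(y)$ and a subgradient of $f$.

Deng, Deng, Hu and Wen [6] avoid this nonsmooth function. They build an augmented Lagrangian (AL) from Moreau envelopes, and obtain superlinear convergence under partial smoothness, strict complementarity and an error bound. Their work suggests two questions. Is the augmentation needed for superlinear convergence? If it is sometimes needed, which property of the problem decides this?

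For almost every $b$, strict complementarity and quadratic growth hold in (1.2), whatever the convex data. One might therefore expect a little noise in $b$ to make the augmentation unnecessary. We show that this is false and identify the reason.

### 1.1. Particular cases

Taking $n=2$, $\mathcal A_1=I$, $h_1=f^*$ and $h_2=\delta_{\{0\}}$ shows that every finite convex function $f$ occurs in (1.2). Thus (1.2) is also the general black-box convex problem with a linear perturbation. Bounded polyhedral blocks give the setting of Dantzig–Wolfe decomposition. Strongly convex blocks give a dual function with Lipschitz gradient.

### 1.2. Literature review

#### 1.2.1. First-order algorithms

The worst-case complexity of convex minimization in dimension $d$ is $\Theta(d\log(1/\varepsilon))$ [18]. Braun, Guzmán and Pokutta [1] prove distributional lower bounds for arbitrary local oracles. These hard instances are built for one prescribed linear term. They do not determine the rate as $\varepsilon\to0$ after a perturbation of fixed size.

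Random perturbations improve the complexity of many algorithms [22, 4]. In one dimension, Graf, Novak and Papageorgiou [11] study zero finding for random increasing functions. For generic perturbations of semialgebraic functions, Davis and Jiang [5] obtain a nearly linear local rate with subgradients.

#### 1.2.2. Second-order algorithms

Superlinear convergence for nonsmooth convex minimization is a long-standing goal; see [17] for its history. The $\mathcal{VU}$-algorithm [16], which rests on the $\mathcal U$-Lagrangian [14], achieves it for its serious steps under smoothness assumptions along a track. Charisopoulos and Davis [3] treat sharp semismooth problems with known optimal value. Gebken and Ulbrich [10] use higher-order models for max-type functions. The semismooth Newton methods of [6, 7, 13] work with proximal mappings.

Strict complementarity is generic for all convex functions [9], and partial smoothness [15] is generic for semialgebraic ones [8]. It is also observed in [8] that a singular monotone function can destroy strong regularity at every perturbation. That example shows that the usual analysis fails, but it does not rule out a fast algorithm.

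### 1.3. Contributions

**(1) A tight lower bound at almost every right-hand side.** Theorem 5.1 shows that $\Omega(d\log(1/\varepsilon))$ calls are necessary for almost every $b$ in a region of any prescribed size. It covers randomized algorithms and all local oracles, and it holds for all small $\varepsilon$ simultaneously. Hence the Nemirovski–Yudin bound survives smoothed analysis, with no loss in its dependence on $d$ or $\varepsilon$.

**(2) The only obstruction.** At almost every $b$, the *defect*

$$
\operatorname{def}(b)=d-\operatorname{rank}\nabla^2p(b)-\dim\partial f(\nabla p(b))
$$

is a nonnegative integer. At almost every $b$ of defect zero, we prove that the dual function has a weighted homogeneous tangent (Theorem 2.5) and can be minimized superlinearly from subgradients (Theorem 4.3).

**(3) The role of the augmentation.** The AL always has defect zero. Together, the results give the following numbers of oracle calls at almost every $b$.

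| Oracle | Class of problems | Calls as $\varepsilon\to0$ |
|---|---|---|
| ordinary Lagrangian | all | $\Theta(d\log(1/\varepsilon))$ |
| ordinary Lagrangian | defect $m$, $1\le m\le d/2$ | $\Omega(m\log(1/\varepsilon))$ |
| ordinary Lagrangian | defect $0$ | $o(\log(1/\varepsilon))$ |
| augmented Lagrangian | all | $o(\log(1/\varepsilon))$ |

### 1.4. Organization

Section 2 introduces the defect and the tangent structure. Section 3 presents the method, and Section 4 analyzes it. Section 5, which can be read directly after Section 2.1, proves the lower bound. Section 6 gives applications, and Section 7 concludes.

### 1.5. Notations

We write $\operatorname{ri}$ for the relative interior, $\delta_C$ for the indicator function of $C$, and $P_V$ for the orthogonal projection onto a subspace $V$. The dual error is

$$
\operatorname{gap}(y):=f_b(y)-\min f_b=f(y)-\langle b,y\rangle+p(b).
$$

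A function is *twice differentiable* at a point if it has a second-order Taylor expansion there. A sequence $e_k\ge0$ converges *superlinearly* if $e_k^{1/k}\to0$.

## 2. A second-order invariant of the value function

The following assumption is in force throughout.

**Assumption 2.1.** Each $h_i$ satisfies $h_i(x)/\|x\|\to\infty$ as $\|x\|\to\infty$.

It holds, for example, if each $h_i$ has bounded domain or is strongly convex. Under it, $f$ is finite and $p=f^*$ [19, Sections 13 and 16]. For $b\in\operatorname{int}\operatorname{dom}p$, the solution set of (1.2) is the nonempty compact set $\partial p(b)$. The remaining points of $\operatorname{dom}p$ form a null set.

### 2.1. Regular right-hand sides

**Definition 2.2.** A point $b\in\operatorname{int}\operatorname{dom}p$ is *regular* if the following hold.

1. The function $p$ is twice differentiable at $b$. We write $y^*=\nabla p(b)$, $H=\nabla^2p(b)$ and $T=\partial f(y^*)$.
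2. We have $b\in\operatorname{ri}T$.
3. The points at which $p$ is twice differentiable are dense in $T$.

At a regular point, put $V=\operatorname{span}(T-b)$, $U=V^\perp$ and $\operatorname{def}(b)=\dim\ker H-\dim V$.

The function $p$ is affine on the compact convex set $T$, so $V\subset\ker H$. Hence $\operatorname{def}(b)\ge0$, with equality exactly when $H$ is positive definite on $U$. Conjugating the expansion of $p$ at $b$ gives a constant $c>0$ such that

$$
\operatorname{gap}(y)\ge c\min\{\|y-y^*\|^2,\|y-y^*\|\}\qquad\text{for all }y. \tag{2.1}
$$

**Lemma 2.3.** *Almost every $b\in\operatorname{dom}p$ is regular. At a regular $b$, every $a\in\operatorname{ri}T$ lies in $\operatorname{int}\operatorname{dom}p$ and satisfies $\nabla p(a)=y^*$.*

*Proof.* We use three known results.

- A convex function is twice differentiable almost everywhere in the interior of its domain [20, Theorem 13.51].
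- For almost every $b$, the function $f_b$ has at most one minimizer $y^*$, and any such minimizer satisfies $b\in\operatorname{ri}\partial f(y^*)$ [9].
- Let $q$ be a finite convex function on $\mathbb R^d$, and disintegrate Lebesgue measure along its faces $F_y=\{u:\nabla q(u)=y\}$. Then almost every conditional measure is equivalent to the Hausdorff measure of dimension $\dim F_y$ on $F_y$ [2]. In particular, for any null Borel set $Z$ and almost every $b$, the set $F_{\nabla q(b)}\setminus Z$ is dense in $F_{\nabla q(b)}$.

The first two results give properties 1 and 2 almost everywhere.

Let $a\in\operatorname{ri}T$ and $y'\in\partial p(a)$. The function $p-\langle y',\cdot\rangle$ is affine on $T$ and has a global minimum at $a$, so it is constant on $T$. Thus $y'\in\partial p(b)=\{y^*\}$. Hence $\partial p(a)=\{y^*\}$, which proves the second assertion.

For an integer $R$, let $q=(f+\delta_{\{\|y\|\le R\}})^*$, a finite convex function. If $\|y^*\|<R$, then $q=p$ near each point of $\operatorname{ri}T$, and $\operatorname{ri}T\subset F_{y^*}\subset T$. Apply the third result with a null Borel set $Z$ outside which $q$ is twice differentiable. Letting $R$ range over the positive integers gives property 3. ∎

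When $d=1$, a positive defect means that $p''(b)=0$ although $b$ does not lie in a jump of $f'$. This is how a Cantor function $f'$ behaves.

In the next two proofs we replace $f$ by $\operatorname{gap}(y^*+\cdot)$. Then

$$
b=y^*=0,\qquad f,p\ge0,\qquad f(0)=0,\qquad T=\{p=0\}. \tag{2.2}
$$

**Lemma 2.4.** *A regular point $b$ has defect zero if and only if*

$$
L(u):=\inf_{w\in V}\operatorname{gap}(y^*+u+w)=O(\|u\|^2)\qquad\text{as }u\to0\text{ in }U.
$$

*Proof.* Under (2.2), $L$ is a finite convex function on $U$ whose conjugate is $p|_U$. By conjugation, $L(u)\le C\|u\|^2$ near $0$ for some $C$ if and only if $p(e)\ge c\|e\|^2$ near $0$ in $U$ for some $c>0$. The latter says that $H$ is positive definite on $U$. ∎

The function $L$ is the $\mathcal U$-Lagrangian of [14], up to an affine term.

### 2.2. Analysis of the tangent function

Define $S_t=tP_V+\sqrt t\,P_U$ for $t>0$, and $M_*=P_V+\frac12P_U$.

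**Theorem 2.5.** *Let $b$ be regular with $\operatorname{def}(b)=0$.*

*(i) As $t\downarrow0$, the functions $f_t(z)=\operatorname{gap}(y^*+S_tz)/t$ converge locally uniformly to a finite convex function $f_0$, with $f_0(z)>0$ for $z\ne0$.*

*(ii) For every $\eta>0$ there is a neighborhood of $y^*$ in which*

$$
\big|\operatorname{gap}(y)-\langle g,M_*(y-y^*)\rangle\big|\le\eta\operatorname{gap}(y)\qquad\text{for all }g\in\partial f_b(y). \tag{2.3}
$$

*Proof.* Assume (2.2).

(i) The conjugate of $f_t$ is $p_t(u)=p(P_Vu+\sqrt t\,P_Uu)/t$. If $p$ is twice differentiable at $a\in\operatorname{ri}T$ and $e\in U$, then Lemma 2.3 gives

$$
p_t(a+e)\to\tfrac12\langle\nabla^2p(a)e,e\rangle.
$$

So $p_t$ converges on a dense subset of the open convex set $\Omega=\operatorname{ri}T+U$. On each compact subset of $\Omega$, it is finite for small $t$. Therefore $p_t$ converges on $\Omega$ to a finite convex function $p_0$ [19, Theorem 10.8]. This limit vanishes on $\operatorname{ri}T$ and equals $\frac12\langle He,e\rangle$ on $U$.

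If $u\notin T+U$, then $p(P_Vu)>0$, and lower semicontinuity gives $p_t(u)\to\infty$. Extend $p_0$ by $+\infty$ outside $\Omega$ and let $\bar p$ be its closure. We have shown that $p_t\to\bar p$ on a dense subset of $\mathbb R^d$. Since $\operatorname{dom}\bar p$ has interior points, this implies epi-convergence [20, Theorem 7.17]. Conjugation preserves epi-convergence [20, Theorem 11.34], so $f_t$ epi-converges to $f_0=\bar p^{\,*}$.

Choose $\alpha>0$ with $-\alpha T\subset\operatorname{ri}T$, and put $\beta=\alpha/(1+\alpha)$. For $a\in\operatorname{ri}T$ and $e\in U$ we have $\beta e=\beta(a+e)+(1-\beta)(-\alpha a)$. Convexity gives

$$
p_0(a+e)\ge\tfrac{\beta}{2}\langle He,e\rangle.
$$

Since $H$ is positive definite on $U$ and $T$ is bounded, $f_0$ is finite. The convergence is then locally uniform [20, Theorem 7.17].

Finally, let $z\ne0$. In the supremum defining $f_0(z)$, take $u=sP_Vz$ if $P_Vz\ne0$, and $u=sz$ otherwise. For small $s>0$ this gives $f_0(z)>0$.

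(ii) Since $S_tS_s=S_{ts}$, we have $f_0(S_sz)=sf_0(z)$. For $\tilde g\in\partial f_0(z)$,

$$
sf_0(z)\ge f_0(z)+\langle\tilde g,S_sz-z\rangle\qquad(s>0),
$$

with equality at $s=1$. Differentiating at $s=1$ gives Euler's identity $f_0(z)=\langle\tilde g,M_*z\rangle$.

Now let $0\ne y_k\to0$ and $g_k\in\partial f(y_k)$. Write $y_k=S_{t_k}z_k$ with $\|z_k\|=1$, so that $t_k\to0$. The vectors $\tilde g_k=S_{t_k}g_k/t_k$ belong to $\partial f_{t_k}(z_k)$ and are bounded by (i). Every cluster point $(z,\tilde g)$ of $(z_k,\tilde g_k)$ satisfies $\tilde g\in\partial f_0(z)$ and $f_0(z)>0$. Hence

$$
\frac{\langle g_k,M_*y_k\rangle}{f(y_k)}=\frac{\langle\tilde g_k,M_*z_k\rangle}{f_{t_k}(z_k)}\to1,
$$

which proves (2.3). ∎

## 3. A cutting-plane method

### 3.1. Fitting the tangent structure

Fix a base point $y_0$. Relation (2.3) is linear in the unknown triple

$$
\pi^*=\big(M_*,\ M_*(y^*-y_0),\ \min f_b\big).
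$$

For a query point $y_j$ with subgradient $g_j\in\partial f_b(y_j)$, and a triple $\pi=(M,q,\mu)$ with $M$ symmetric, define

$$
r_j(\pi)=f_b(y_j)-\mu-\langle g_j,M(y_j-y_0)-q\rangle.
$$

The triples form a Euclidean space of dimension $D=(d+1)(d+2)/2$.

**Algorithm 3.1.** Input: $y_0$, a radius $\varrho\in(0,1]$, a tolerance $\eta\in(0,\frac12]$ and a budget $J$.

1. Let $\Pi_1$ be the set of triples with $\frac12I\preceq M\preceq I$, $\|q\|\le\varrho$ and $f_b(y_0)-1\le\mu\le f_b(y_0)$.
2. For $j=1,\dots,J$, as long as $\Pi_j$ is nonempty:
   - choose $\pi_j=(M_j,q_j,\mu_j)\in\Pi_j$ with the smallest $\mu_j$;
   - call the oracle at $y_j=y_0+M_j^{-1}q_j$;
   - set $\Pi_{j+1}=\{\pi\in\Pi_j:|r_j(\pi)|\le\eta(f_b(y_j)-\mu)\}$.

Each choice of $\pi_j$ is a semidefinite program. Treating cuts as approximate equations for the solution follows [3], which corresponds to $M=I$ and a known optimal value. The optimistic choice of $\pi_j$ and the counting argument in Lemma 4.2 are modeled on [21]. Algorithm 3.1 is only a tool here; the point is that Theorem 2.5 supplies its hypothesis.

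### 3.2. A globalized method

The center-of-gravity method queries the centroid $y$ of the current convex body. It then intersects the body with $\{y':\langle g,y'-y\rangle\le0\}$, where $g$ is the returned subgradient of $f_b$.

**Algorithm 3.2.** For rounds $\nu=1,2,\dots$:

1. Make $2^\nu$ center-of-gravity steps, starting from the ball $\{\|y\|\le\nu\}$. Let $y_0$ be the best point queried in these steps.
2. For $l=1,\dots,\nu$, run Algorithm 3.1 with $\varrho=1/\nu$, $\eta=2^{-l^3}$ and $J=\lfloor2^\nu/l^2\rfloor$.

The method stops if a zero subgradient is returned. Its output $\hat y_k$ after $k$ calls is the best point queried so far.

Round $\nu$ uses at most $3\cdot2^\nu$ calls. So if $\nu$ is the last completed round after $k$ calls, then

$$
k\le12\cdot2^\nu. \tag{3.1}
$$

## 4. Convergence analysis

### 4.1. Global convergence

The following estimate is classical.

**Theorem 4.1.** *For every $b\in\operatorname{int}\operatorname{dom}p$, Algorithm 3.2 satisfies $\operatorname{gap}(\hat y_k)\le\exp(-k/(30d))$ for all large $k$.*

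*Proof.* Let $y^*$ be a minimizer of $f_b$. For large $\nu$, the initial ball contains the unit ball around $y^*$. Each cut leaves at most a fraction $1-1/e$ of the volume [12]. Hence some point within distance $2\nu(1-1/e)^{2^\nu/d}$ of $y^*$ is removed in round $\nu$. A removed point has a larger value than the query that removed it. Since $f_b$ is locally Lipschitz,

$$
\operatorname{gap}(y_0)\le C\nu(1-1/e)^{2^\nu/d}. \tag{4.1}
$$

Combining this with (3.1) proves the claim. ∎

### 4.2. Local convergence

**Lemma 4.2.** *Suppose that $\|y_0-y^*\|\le\varrho$, $\operatorname{gap}(y_0)\le1$ and $4D\eta<1$, and that (2.3) holds for $\|y-y^*\|\le3\varrho$. Then Algorithm 3.1 satisfies*

$$
\min_{1\le j\le J}\operatorname{gap}(y_j)\le C\eta^{-1}(4D\eta)^{J/D},
$$

*where $C$ depends only on $d$ and on the Lipschitz constant of $f_b$ on the ball of radius $4$ around $y^*$.*

*Proof.* Every query satisfies $\|y_j-y^*\|\le3\varrho$. By (2.3), $\pi^*\in\Pi_j$ for all $j$. Hence $\mu_1\le\mu_2\le\dots\le\min f_b$.

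Put $\varepsilon=\min_j\operatorname{gap}(y_j)$, which we may assume to be positive, and $\Delta_j=f_b(y_j)-\mu_j\ge\operatorname{gap}(y_j)$. Let $\ell_j$ be the linear part of $r_j$, and let $z_j=\pi_j-\pi^*$. There are constants $\Lambda$ and $R_0$ with $\|\ell_j\|\le\Lambda$ and $\|z_j\|\le R_0$.

For $i<j$, both $\pi_j$ and $\pi^*$ satisfy the $i$-th constraint, so $|\ell_i(z_j)|\le2\eta\Delta_i$. The choice of $y_j$ gives $r_j(\pi_j)=\Delta_j$, so $\ell_j(z_j)\ge(1-\eta)\Delta_j\ge\Delta_j/2$. Thus the symmetric convex body

$$
\mathcal K_j=\{z:\|z\|\le R_0,\ |\ell_i(z)|\le2\eta\Delta_i\text{ for all }i<j\}
$$

contains a point at which $\ell_j\ge\Delta_j/2$.

By Brunn's theorem, the section $\mathcal K_j\cap\ker\ell_j$ is the largest among the parallel sections. Also, $\mathcal K_j$ contains the double cone over this section with apexes $\pm z_j$. Comparing the slab $\{|\ell_j|\le2\eta\Delta_j\}$ with this double cone gives

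$$
\operatorname{vol}\mathcal K_{j+1}\le4D\eta\operatorname{vol}\mathcal K_j.
$$

On the other hand, $\mathcal K_{J+1}$ contains the ball of radius $\min\{R_0,2\eta\varepsilon/\Lambda\}$. Therefore $(2\eta\varepsilon/(\Lambda R_0))^D\le(4D\eta)^J$. ∎

**Theorem 4.3.** *Let $f$ be any finite convex function. For every regular $b$ of defect zero, and hence for almost every $b$ at which the defect vanishes, Algorithm 3.2 satisfies*

$$
\operatorname{gap}(\hat y_k)^{1/k}\to0\qquad\text{and}\qquad\|\hat y_k-y^*\|^{1/k}\to0.
$$

*This holds for every choice of subgradients by the oracle.*

*Proof.* Fix $l$ with $4D2^{-l^3}<1$. By (4.1), (2.1) and Theorem 2.5(ii), the hypotheses of Lemma 4.2 hold for the $l$-th run of every sufficiently late round. With (3.1), this gives

$$
\limsup_{k\to\infty}\frac{\log_2\operatorname{gap}(\hat y_k)}{k}\le-\frac{l^3-\log_2(4D)}{12Dl^2}.
$$

Letting $l\to\infty$ proves the first limit. The second follows from (2.1). ∎

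## 5. A lower bound at almost every right-hand side

A *local oracle* is a measurable map $\mathcal O(f,y)$ whose value is unchanged when $f$ is replaced by a finite convex function that agrees with it near $y$. It may return the value, the whole subdifferential, and any generalized higher derivatives.

A *randomized algorithm* knows $b$ and the distribution of $f$. Its queries, and its output $\hat y_k$ after $k$ calls, are measurable functions of the earlier answers and of an independent random seed.

**Theorem 5.1.** *Let $d\ge2$ and $1\le m\le d/2$. There are a polytope $\Delta\subset\mathbb R^d$ with nonempty interior and a random Lipschitz convex function $f$ with $\operatorname{dom}f^*=\Delta$ such that the following hold for almost every $b\in\Delta$.*

*(i) For every realization of $f$, the point $b$ is regular and $\operatorname{def}(b)=m$.*

*(ii) For every local oracle and every randomized algorithm, with probability one,*

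$$
\operatorname{gap}(\hat y_k)\ge\exp(-720\,k/m)\qquad\text{for all large }k.
$$

With $m=\lfloor d/2\rfloor$, this matches Theorem 4.1 up to an absolute constant in the exponent. By Fubini's theorem, for each algorithm there is a single deterministic problem that defeats it at almost every $b\in\Delta$.

We borrow two ideas. One is to hide progress in one coordinate behind a maximum with the others [18]. The other is to break ties by random perturbations [1]. The difficulty here is that the function must be hard at infinitely many scales around almost every slope at once.

It suffices to treat $d=2m$. In higher dimensions, we add the $\ell_1$-norm of the remaining variables. This summand is known to the algorithm, leaves the defect unchanged, and can only increase the gap.

### 5.1. Construction of the function

Let $\psi_+$ be the continuous piecewise linear function on $[0,1]$ with $\psi_+(0)=0$ and slopes $-3,1,2$ on the three thirds. Let $\psi_-(u)=\psi_+(1-u)$, which has slopes $-2,-1,3$. Both functions vanish at $0$ and $1$, and we extend them by zero.

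Put $\gamma=1/100$ and $N=\max\{m,12\}$. Give each triadic interval $I=[a,a+3^{-j}]\subset[0,1]$, of generation $j\ge0$, an independent uniformly distributed *label*

$$
(\omega_I,\zeta_I)\in\{+,-\}\times\Big\{1+\frac{l}{10N}:1\le l\le N\Big\}.
$$

Define

$$
\varphi(u)=\sum_I(\gamma/3)^j\,\zeta_I\,\psi_{\omega_I}\big(3^j(u-a)\big),\qquad u\in[0,1].
$$

The terms of generations greater than $j$ have total slope at most $3.3\gamma^{j+1}/(1-\gamma)=\gamma^j/30$ in absolute value. At either trisection point of an interval of generation $j$, the slope of $\varphi$ therefore jumps by at least $(1-\frac2{30})\gamma^j$. The same holds for every partial sum that includes generation $j$. Hence $\varphi$ is convex. It is strictly convex because these points are dense.

Take independent copies $\varphi_1,\dots,\varphi_m$. For $y=(t,s)\in\mathbb R^m\times\mathbb R^m$, set

$$
\Psi_i(u)=t_i+s_iu-\varphi_i(u),\qquad f(y)=\max\Big\{0,\ \max_{i\le m}\max_{u\in[0,1]}\Psi_i(u)\Big\}.
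$$

The conjugate of $f$ is $p(\lambda,\xi)=\sum_i\lambda_i\varphi_i(\xi_i/\lambda_i)$, with terms having $\lambda_i=0$ read as zero. Its domain is

$$
\Delta=\Big\{(\lambda,\xi):0\le\xi_i\le\lambda_i,\ \sum_i\lambda_i\le1\Big\}.
$$

Indeed, this $p$ is closed and convex, and maximizing over $\lambda_i$ and $\xi_i/\lambda_i$ shows that $p^*=f$.

Fix $b=(\lambda,\xi)\in\operatorname{int}\Delta$ and put $\theta_i=\xi_i/\lambda_i$. Since $f\ge0$ and $\sum_i\lambda_i\le1$,

$$
\operatorname{gap}(y)=f(y)-\sum_i\lambda_i\Psi_i(\theta_i)\ge\sum_i\lambda_i\big(\max\Psi_i-\Psi_i(\theta_i)\big). \tag{5.1}
$$

A triadic interval of component $i$ is a *key interval* if its middle third contains $\theta_i$. The key intervals are nested and do not depend on the labels. By the law of large numbers for ternary digits and the Borel–Cantelli lemma, for almost every $b$ there are $c,C>0$ such that, for all $i$, $r$ and $j$,

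$$
\text{the }r\text{-th key interval has generation at most }4r+C,\qquad \operatorname{dist}(\theta_i,3^{-j}\mathbb Z)\ge c\,4^{-j}. \tag{5.2}
$$

We fix such a $b$ from now on.

*Proof of Theorem 5.1(i).* On an interval of generation $j$, the slope of $\varphi_i$ varies by $O(\gamma^j)$. By (5.2) and $\gamma<4^{-3}$, the slopes at $u$ differ from $\varphi_i'(\theta_i)$ by $O(|u-\theta_i|^3)$. So $\varphi_i''(\theta_i)=0$. It follows that $p$ is twice differentiable, with zero Hessian, at every interior point of $\Delta$ that has the same ratios $\theta_i$. By strict convexity of the $\varphi_i$,

$$
T=\Big\{\big(\lambda',(\theta_i\lambda_i')_i\big):\lambda'\ge0,\ \sum_i\lambda_i'\le1\Big\}.
$$

Thus $b$ is regular, $\dim T=m$, and $\operatorname{def}(b)=2m-m=m$. ∎

### 5.2. One key interval

Fix a query $y$ and a key interval $I=[a,a']$ of generation $j$ in component $i$. The terms of generations less than $j$ sum to an affine function on $I$; call its slope $\sigma_I$. With $\hat u=3^j(u-a)$ and $\hat s=\gamma^{-j}(s_i-\sigma_I)$,

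$$
\Psi_i(u)=\Psi_i(a)+(\gamma/3)^j\big[\hat s\hat u-\zeta\psi_\omega(\hat u)+\rho(\hat u)\big]\qquad(u\in I). \tag{5.3}
$$

Here $(\omega,\zeta)$ is the label of $I$. The remainder $\rho$ depends only on labels of proper subintervals of $I$. It is $\frac1{30}$-Lipschitz, satisfies $0\le\rho\le\frac1{200}$, and vanishes at $0,\frac13,\frac23,1$.

Call a possible label $(\omega,\zeta)$ of $I$ *deep* for this query if $\omega\hat s\in[\frac12,\frac32]$, and *shallow* otherwise. In the next lemma, the labels of the ancestors of $I$ and of the intervals inside its outer thirds are fixed.

**Lemma 5.2.**

*(a) If the label $o$ is shallow, then $\max_I\Psi_i$ is attained on the closed outer thirds of $I$. This maximum, denoted $W(o)$, does not depend on the labels inside the middle third. Neither does the validity of*

$$
\Psi_i'(a+)\ge0\ge\Psi_i'(a'-). \tag{5.4}
$$

*(b) Among the shallow labels of a given sign that satisfy (5.4), the values $W(o)$ are distinct.*

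*(c) If the label $o$ is deep, then every label $o'$ of the opposite sign is shallow and satisfies (5.4). Moreover, under the label $o$ we have $\max_I\Psi_i<W(o')$, whatever the labels inside the middle third.*

*Proof.* (a) On the middle third, the bracket in (5.3) has slopes within $\frac1{30}$ of $\hat s-\omega\zeta$. For a shallow label, $|\hat s-\omega\zeta|\ge0.4$. So the bracket is strictly monotone there.

(b) Increasing $\zeta$ leaves $\Psi_i(a)$ and $\Psi_i(a')$ unchanged, and strictly raises $\Psi_i$ in the interior of $I$. It also strictly raises $\Psi_i'(a+)$ and strictly lowers $\Psi_i'(a'-)$. If the maximum is attained in the interior, it therefore increases strictly. If it is attained at an endpoint and (5.4) holds, the derivative at that endpoint is zero, and again the maximum increases strictly.

(c) By the reflection $\hat u\mapsto1-\hat u$, we may assume that $\omega=+$ and $\hat s\in[\frac12,\frac32]$. The label $o'=(-,\zeta')$ is then shallow. Its bracket has endpoint slopes within $\frac1{30}$ of $\hat s+2\zeta'>0$ and $\hat s-3\zeta'<0$, so (5.4) holds. At $\hat u=\frac23$ its bracket is at least $\frac23\hat s+1$. Under the label $o$, the bracket is everywhere at most

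$$
\max\Big\{0,\ \tfrac13\hat s+\zeta,\ \tfrac23\hat s+\tfrac23\zeta,\ \hat s\Big\}+\tfrac1{200}<\tfrac23\hat s+1,
$$

because $\zeta\le1.1$. ∎

Part (c) drives the proof. A query can reach the next scale only if it guesses the sign correctly, and a wrong guess always produces the larger value.

### 5.3. Simulating the oracle

We answer the queries while uncovering labels gradually. At the start, we uncover the seed and the labels of all intervals that are not key intervals.

Each component $i$ has a *current* key interval $I_i$, initially its first one. The labels of its earlier key intervals are known. The label of $I_i$ is known to lie in a list $\mathcal L_i$, which initially contains all $2N$ labels.

A *test* asks whether the label of $I_i$ equals a chosen $o\in\mathcal L_i$. If so, the test is a *hit*. Otherwise, $o$ is deleted from the list. After a hit, or when the list has shrunk to $N$ entries, the component *advances*: the label of $I_i$ is uncovered, and the next key interval becomes current with a full list.

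Thus $N<|\mathcal L_i|\le2N$ always holds, and each list contains both signs. Given the history, the current labels are uniform on their lists, the later labels are uniform, and all of them are independent. In particular,

$$
\text{each test is a hit with conditional probability between }\frac1{2N}\text{ and }\frac1N. \tag{5.5}
$$

The function $\varphi_i$ is known outside the open interval $\operatorname{int}I_i$. Hence the convex minorant

$$
\underline f(y)=\max\Big\{0,\ \max_i\max_{u\in[0,1]\setminus\operatorname{int}I_i}\Psi_i(u)\Big\}
$$

of $f$ is known. Given a query $y$, call $o\in\mathcal L_i$ *active* if it is shallow, satisfies (5.4), and has $W(o)\ge\underline f(y)$. By Lemma 5.2(a), this is determined by the history.

We process the query by the following rule. *While some component has an active label, test an active label with the largest value $W$ over all components, and update the lists, the current intervals and $\underline f$.*

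**Lemma 5.3.** *When no active label remains, $f=\underline f$ near $y$. Hence the answer of any local oracle is determined by the history.*

*Proof.* Let $o$ be the true label of $I_i$. There are three cases.

- If $o$ is shallow and violates (5.4), then the concave function $\Psi_i$ attains its maximum over $I_i$ at an endpoint. The violation is a strict inequality, so this remains true for all nearby queries.
- If $o$ is shallow and satisfies (5.4), then $\max_{I_i}\Psi_i=W(o)<\underline f(y)$, since $o$ is inactive.
- If $o$ is deep, choose $o'\in\mathcal L_i$ of the opposite sign. Since $o'$ is inactive, Lemma 5.2(c) gives $\max_{I_i}\Psi_i<W(o')<\underline f(y)$.

In the last two cases, the strict inequality persists near $y$ by continuity. So the interior of $I_i$ contributes nothing to $f$ near $y$. ∎

**Lemma 5.4.** *Almost surely, the processing of every query terminates, and the total number $A_k$ of advances during the first $k$ queries satisfies $A_k\le30k+O(1)$.*

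*Proof.* Call a test *early* if no hit has yet occurred while processing the current query, and *late* otherwise. We first bound the number of late tests.

Suppose that the first hit of a query has value $W_0$. Just before this test, $W_0\ge\underline f(y)$, and every active label has value at most $W_0$. An inactive shallow label has value at most $\underline f(y)$. By Lemma 5.2(c), a deep label gives a smaller maximum than some shallow label in the same list. So $f(y)\le W_0$ for every assignment of labels consistent with the history.

After the hit, the outer thirds of the tested interval are known, so $\underline f(y)=W_0$. From then on, every active label has value exactly $W_0$. By Lemma 5.2(b), each current interval receives at most two late tests during this query.

Consider any moment during the first $k$ queries. Let $Q$, $Q'$ and $A$ be the numbers of tests, early tests and advances so far. We have just shown that

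$$
Q-Q'\le2(mk+A).
$$

By (5.5) and the strong law for martingales with bounded increments, there is almost surely a finite $C_0$ with the following two properties at all moments. The number of hits is at most $2Q/N+C_0$, and the number of early hits is at least $Q'/(3N)-C_0$.

There is at most one early hit per query, and an advance without a hit requires $N$ tests. Hence

$$
Q'\le3N(k+C_0),\qquad A\le3Q/N+C_0.
$$

Combining the three inequalities and using $N\ge\max\{m,12\}$ gives $Q\le10Nk+8NC_0$. This proves termination, and it yields $A\le30k+25C_0$. ∎

### 5.4. Proof of the lower bound

*Proof of Theorem 5.1(ii).* By Lemma 5.3, the output $\hat y_k$ is determined by the history after $k$ queries. Choose a component $i$ that has advanced at most $A_k/m$ times. Consider the $n_k=\lceil2\log_2k\rceil$ key intervals that follow its current one. Their labels are still independent and uniform.

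For each of these intervals, the number $\hat s$ associated with $\hat y_k$ in (5.3) depends only on $\hat y_k$ and the labels of its ancestors. So $\omega\hat s\le0$ has conditional probability at least $\frac12$. The probability that this fails for all $n_k$ intervals is at most $k^{-2}$. By the Borel–Cantelli lemma, almost surely for all large $k$, one of these intervals has $\omega\hat s\le0$.

Let $j$ be the generation of that interval. On its middle third, which contains $\theta_i$, the function $\Psi_i$ is monotone with slope at least $\gamma^j/2$ in absolute value. By (5.1) and (5.2),

$$
\operatorname{gap}(\hat y_k)\ge\tfrac12\lambda_i\gamma^j\operatorname{dist}(\theta_i,3^{-j-1}\mathbb Z)\ge c'\,400^{-j},
$$

where $c'>0$ depends only on $b$. By (5.2) and Lemma 5.4,

$$
j\le4(A_k/m+1+n_k)+C\le120k/m+O(\log k).
$$

Since $120\ln400<720$, the theorem follows. ∎

**Remark 5.5.** Replacing $f$ by $Rf+\langle b_0,\cdot\rangle$ makes $\Delta$ contain any prescribed bounded set. So the bound holds under every bounded, absolutely continuous noise on $b$, however large. Perturbing the other linear data of the two-block problem in Section 1.1 does not help either. Adding a linear cost, or replacing $\mathcal A_1$ by an invertible matrix, amounts to a known affine change of variables.

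## 6. Applications

### 6.1. Problems of defect zero

**Corollary 6.1.** *In each of the following cases, Algorithm 3.2 converges superlinearly for almost every $b\in\operatorname{dom}p$.*

*(a) Each block $h_i$ is either strongly convex, or polyhedral with bounded domain.*

*(b) Each block $h_i$ is semialgebraic.*

*Proof.* Let $b$ be regular. We verify the criterion of Lemma 2.4 and then apply Theorem 4.3.

(a) Here $f$ is a maximum of finitely many convex functions with Lipschitz gradients. The gradient of each piece that is active at $y^*$ lies in $T\subset b+V$. Hence $\operatorname{gap}(y^*+u)=O(\|u\|^2)$ for $u\in U$.

(b) Here $f$ is semialgebraic. For almost every $b$, it is partly smooth at $y^*$ relative to an analytic manifold $\mathcal M$ [8, Corollary 4.8]. The tangent space of $\mathcal M$ at $y^*$ is $U$, so $\mathcal M$ is locally a graph over $U$. The restriction of $f_b$ to $\mathcal M$ is smooth and has a minimum at $y^*$. Hence $L(u)=O(\|u\|^2)$. ∎

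In case (a), the strongly convex blocks need not be partly smooth, and their proximal mappings need not be semismooth.

### 6.2. The augmented Lagrangian

For $\sigma>0$, let $f^\sigma=(p+\frac\sigma2\|\cdot\|^2)^*$. One obtains its value and gradient at $y+\sigma b$ by minimizing the AL

$$
\sum_ih_i(x_i)-\Big\langle y,\sum_i\mathcal A_ix_i-b\Big\rangle+\frac\sigma2\Big\|\sum_i\mathcal A_ix_i-b\Big\|^2 .
$$

**Corollary 6.2.** *For every problem (1.1), every $\sigma>0$ and almost every $b\in\operatorname{dom}p$, Algorithm 3.2 applied to $f^\sigma$ yields multipliers $\hat y_k-\sigma b$ whose gap converges superlinearly.*

*Proof.* The conjugate of $f^\sigma$ has Hessian at least $\sigma I$ wherever the Hessian exists. So its defect is zero at every regular point. The minimizer of $f^\sigma-\langle b,\cdot\rangle$ is $y^*+\sigma b$. Apply Theorem 4.3 and the local Lipschitz continuity of $f$. ∎

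This qualitative statement can also be derived from the differentiability almost everywhere of Lipschitz maps. We record it for the comparison that it allows. For the two-block problem built from Theorem 5.1 with $m=\lfloor d/2\rfloor$, minimizing the AL means evaluating one proximal mapping of $h_1$, the operation used in [6]. At almost every $b$, this oracle needs $o(\log(1/\varepsilon))$ calls, while every local oracle for the ordinary dual needs $\Omega(d\log(1/\varepsilon))$.

## 7. Conclusions

A generic right-hand side does not lower the order of complexity of Lagrangian dual methods, even when they use derivatives of every order. The sole obstruction to generic superlinear convergence is the defect. When it vanishes, values and subgradients suffice. The augmentation used in [6] always removes it.

The results are asymptotic and count oracle calls. Algorithm 3.2 is not proposed as a practical solver, and Theorem 4.3 gives no explicit superlinear rate. For a defect $m$ with $1\le m\ll d$, we have located the complexity only between $m\log(1/\varepsilon)$ and $d\log(1/\varepsilon)$.

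## References

[1] G. Braun, C. Guzmán, and S. Pokutta, *Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory*, IEEE Trans. Inform. Theory, 63 (2017), pp. 4709–4724.

[2] L. Caravenna and S. Daneri, *The disintegration of the Lebesgue measure on the faces of a convex function*, J. Funct. Anal., 258 (2010), pp. 3604–3661.

[3] V. Charisopoulos and D. Davis, *A superlinearly convergent subgradient method for sharp semismooth problems*, Math. Oper. Res., 49 (2024).

[4] D. Cortild and C. Cartis, *From worst-case to smoothed complexity in continuous optimization*, arXiv:2611.14282, 2026.

[5] D. Davis and L. Jiang, *A local nearly linearly convergent first-order method for nonsmooth functions with quadratic growth*, Found. Comput. Math., 25 (2025).

[6] Z. Deng, K. Deng, J. Hu, and Z. Wen, *An augmented Lagrangian primal-dual semismooth Newton method for multi-block composite optimization*, arXiv:2312.01273, 2023.

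[7] Z. Deng, J. Hu, K. Deng, and Z. Wen, *An efficient primal dual semismooth Newton method for semidefinite programming*, arXiv:2504.14333, 2025.

[8] D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., 26 (2016), pp. 513–534; numbering as in arXiv:1504.07694.

[9] D. Drusvyatskiy and A. S. Lewis, *Generic nondegeneracy in convex optimization*, Proc. Amer. Math. Soc., 139 (2011), pp. 2519–2527.

[10] B. Gebken and M. Ulbrich, *Superlinear convergence in nonsmooth optimization via higher-order cutting-plane models*, arXiv:2603.23236, 2026.

[11] S. Graf, E. Novak, and A. Papageorgiou, *Bisection is not optimal on the average*, Numer. Math., 55 (1989), pp. 481–491.

[12] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math., 10 (1960), pp. 1257–1261.

[13] J. Hu, T. Tian, S. Pan, and Z. Wen, *On the local convergence of the semismooth Newton method for composite optimization*, arXiv:2211.01127, 2022.

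[14] C. Lemaréchal, F. Oustry, and C. Sagastizábal, *The $\mathcal U$-Lagrangian of a convex function*, Trans. Amer. Math. Soc., 352 (2000), pp. 711–729.

[15] A. S. Lewis, *Active sets, nonsmoothness, and sensitivity*, SIAM J. Optim., 13 (2002), pp. 702–725.

[16] R. Mifflin and C. Sagastizábal, *A $\mathcal{VU}$-algorithm for convex minimization*, Math. Program., 104 (2005), pp. 583–608.

[17] R. Mifflin and C. Sagastizábal, *A science fiction story in nonsmooth optimization originating at IIASA*, Doc. Math., Extra Volume: Optimization Stories (2012), pp. 291–300.

[18] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[19] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[20] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, 1998.

[21] D. Russo and B. Van Roy, *Eluder dimension and the sample complexity of optimistic exploration*, in Advances in Neural Information Processing Systems 26, 2013.

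[22] D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time*, J. ACM, 51 (2004), pp. 385–463.
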